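\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Td}{\mathbb{T}^d}
\newcommand{\Wd}{\mathcal{W}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bj}{\mathbf{j}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Id}{Id}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\title{Minimax Estimation of Wasserstein Distances\\ between Smooth Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximating the Wasserstein distance between two high-dimensional measures takes many samples, and it has remained unclear how many of them smoothness can save. We determine the minimax exponent for estimating the squared $2$-Wasserstein distance between two positive $s$-H\"older densities on the flat torus, for every $s>0$ and every dimension $d\ge2$. With $n$ samples the optimal error is $n^{-\rho+o(1)}$, where
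\[
\rho=\min\left\{\frac12,\ \frac{4(s+1)}{d+4s},\ \frac{3(3s+2)}{2(d+3s)},\ \frac{2(s+1)^2}{d+2s}\right\}.
\]
This improves polynomially on the known plug-in rate whenever that rate is not parametric. The second exponent is the one that linearization predicts. The last two come from the nonlinearity of optimal transport, and one of them is the smallest when $s<2$ and $d$ is large. Our estimator corrects a single transport problem by selected terms of a Taylor expansion. It satisfies a central limit theorem throughout the interior of the parametric range.
\end{abstract}

\section{Introduction}
In data science, optimal transport (OT) is mostly applied to measures that are known only through samples. Empirical measures converge slowly in Wasserstein distance when the dimension is large (Dudley, 1969). This led Paty and Cuturi (2019) to replace the $2$-Wasserstein distance $\Wd$ by robust variants built on $k$-dimensional subspaces. We return to the question behind that proposal: how many samples does the true distance between two continuous measures require? For arbitrary measures on a cube and $d\ge5$, the empirical cost estimates $\Wd^2$ with error $n^{-2/d}$ (Chizat et al., 2020), and no estimator gains more than logarithmic factors (Niles-Weed and Rigollet, 2022; Manole and Niles-Weed, 2024). Kato and Wang (2026) describe how such rates depend on the separation between the measures.

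\paragraph{Smoothness}
Faster rates are available for $s$-H\"older densities that are bounded from below. Put $\beta=(s+1)/(d+2s)$. For $d\ge3$, the optimal exponent for learning such a measure in $\Wd$ is $\beta$ (Niles-Weed and Berthet, 2022), and the same holds for the OT map (H\"utter and Rigollet, 2021). Plugging density estimates into $\Wd^2$ was studied by Deb et al.\ (2021) and by Manole et al.\ (2024). The latter work is the closest to ours. On the flat torus it proves an error bound $n^{-2\beta}+n^{-1/2}$, and an efficient central limit theorem when $d<2s+4$. To our knowledge this is the best bound known, and it has no matching lower bound outside the parametric range.

Two analogies suggest different answers. For the $1$-Wasserstein distance, estimating the value is essentially as hard as learning the measures (Liang, 2019). On the other hand, $\Wd^2$ linearizes to a squared $H^{-1}$ norm. The theory of quadratic functionals (Bickel and Ritov, 1988) then points to the exponent $4(s+1)/(d+4s)$.

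\paragraph{Contributions}
We find the exponent for all $s$ and $d$, and neither analogy gives it in general. The plug-in exponent $2\beta$ can be improved whenever it is below $1/2$. The quadratic exponent, capped at $1/2$, is correct for $s\ge2$. For rougher densities two other obstructions appear. One is the cubic term of the transport cost. The other is an \emph{alignment} effect: the cost depends on how the OT map lines up fine oscillations of the two densities, at a resolution where the map itself cannot be learned. Table~\ref{tab} shows the resulting regimes.

Our estimator follows the higher-order approach of Birg\'e and Massart (1995) and Kerkyacharian and Picard (1996). Deleting the frequency blocks whose variance exceeds their size is an idea from Robins et al.\ (2008). Differentiating OT maps through the linearized Monge--Amp\`ere equation goes back at least to Loeper (2005). The lower bounds use moment matching, as in Lepski et al.\ (1999) and Cai and Low (2011). What we add is a frequency-dependent bound on all derivatives of $\Wd^2$, together with instances showing that the resulting exponent is optimal.

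\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
Smoothness & Obstruction & Optimal exponent $\times\,d$ & Plug-in exponent $\times\,d$\\
\midrule
$0<s\le s_0$ & alignment & $2(s+1)^2$ & $2(s+1)$\\
$s_0\le s\le2$ & cubic term & $3+9s/2$ & $2(s+1)$\\
$s\ge2$ & quadratic term & $4(s+1)$ & $2(s+1)$\\
\bottomrule
\end{tabular}
\caption{The exponents as $d\to\infty$ with $s$ fixed. Here $s_0=(1+\sqrt{33})/8\approx0.84$.}\label{tab}
\end{table}

\paragraph{Paper structure}
We recall the facts we need in \S\ref{sec:back} and state the results in \S\ref{sec:main}. The derivatives of the transport cost are bounded in \S\ref{sec:der}. We build and analyze the estimator in \S\ref{sec:est}, and give the hard instances in \S\ref{sec:low}. Proofs not given in the text are in the appendix.

\section{Background on Optimal Transport}\label{sec:back}
Let $d\ge2$, let $\Td=\R^d/\mathbb Z^d$, and let $\Wd$ be the $2$-Wasserstein distance for the flat metric. For $s>0$ and $\ell=\lceil s\rceil-1$, the norm $\|f\|_{C^s}$ is $\sum_{j\le\ell}\|\nabla^jf\|_\infty$ plus the $(s-\ell)$-H\"older seminorm of $\nabla^\ell f$. For $L>1$, we write $\Hc(s,L)$ for the convex set of pairs $\theta=(p,q)$ of probability densities on $\Td$ with
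\[
p,q\ge1/L,\qquad\|p\|_{C^s},\|q\|_{C^s}\le L.
\]
Operators act on pairs componentwise, and $\langle\cdot,\cdot\rangle$ is the $L^2$ product of pairs. We put $F(\theta)=\frac12\Wd^2(p,q)$.

\paragraph{Potentials}
We use two known facts about a pair $\theta\in\Hc(\sigma,L)$, where $\sigma>0$ is not an integer.
\begin{itemize}
\item[(OT1)] (Cordero-Erausquin, 1999.) There is a unique periodic $u$ of mean zero such that $|x|^2/2+u$ is convex and $T=\Id+\nabla u$ pushes $p$ to $q$ on $\Td$. It satisfies $\Wd^2(p,q)=\int|\nabla u|^2p$. If $\bar u$ is the potential for $(q,p)$, then $(-u,-\bar u)$ solves the Kantorovich dual of $F$, up to additive constants.
\item[(OT2)] (Caffarelli, 1992; Cordero-Erausquin, 1999; see Manole et al., 2024, for this uniform form.) The pair $U(\theta)=(u,\bar u)$ satisfies $\|U(\theta)\|_{C^{2+\sigma}}\le C(d,\sigma,L)$.
\end{itemize}
The Monge--Amp\`ere equation
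\begin{equation}\label{eq:ma}
q(T)\det\nabla T=p
\end{equation}
then gives $C^{-1}I\preceq\nabla T\preceq CI$. By compactness and uniqueness, $U$ is continuous on $\Hc(\sigma,L)$ for uniform convergence. Duality gives
\begin{equation}\label{eq:dual}
-\langle U(\theta),\theta'-\theta\rangle\le F(\theta')-F(\theta)\le-\langle U(\theta'),\theta'-\theta\rangle.
\end{equation}
In particular $DF(\theta)[z]=-\langle U(\theta),z\rangle$ for smooth pairs $z$ of mean zero.

\paragraph{Frequency bands}
A real function has \emph{degree at most $N$} if its Fourier coefficients vanish for $|\xi|>N$. Fix a smooth even $\chi:\R^d\to[0,1]$, equal to $1$ for $|\xi|\le1/2$ and to $0$ for $|\xi|\ge1$. Let $S_N$ be the Fourier multiplier $\chi(\xi/N)$. The operators $S_N$, $N\ge1$, are uniformly bounded on $L^\infty$ and on $C^\sigma$, and
\begin{equation}\label{eq:jackson}
\|f-S_Nf\|_\infty\le CN^{-\sigma}\|f\|_{C^\sigma}.
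\end{equation}
For $f$ of degree at most $N$, Bernstein's inequality reads $\|\nabla^jf\|_\infty\le C_jN^j\|f\|_\infty$. For $z$ of mean zero we put
\[
\|z\|_{-1}=\|\nabla\Delta^{-1}z\|_\infty,
\]
which measures how far the perturbation $z$ displaces mass. The usual Littlewood--Paley estimate gives
\begin{equation}\label{eq:lp}
\|(S_N-S_{N/2})f\|_{-1}\le CN^{-1-s}\|f\|_{C^s}.
\end{equation}

\section{Minimax Rates for the Transport Cost}\label{sec:main}
We observe $n$ independent points from $p$ and, independently, $n$ from $q$. Constants may depend on $d,s,L$ and on other fixed parameters, but not on $n$ or $\theta$.

\begin{definition}
The minimax risk for the transport cost is
\[
\mathcal R_n=\inf_{\widehat\Wd}\ \sup_{(p,q)\in\Hc(s,L)}\E\,\big|\widehat\Wd^2-\Wd^2(p,q)\big|,
\]
where the infimum is over all nonnegative measurable functions of the samples.
\end{definition}

For integers $k\ge2$, define
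\[
x_k=\frac{k}{(k-1)d+2ks},\qquad e_k=(2+ks)x_k,\qquad\beta=\frac{s+1}{d+2s},\qquad e_\star=(2+2s)\beta.
\]
Informally, $n^{-x_k}$ is the smallest length at which $k$-th moments of the local oscillations of a density can be detected, and $n^{-\beta}$ is the accuracy with which the OT map can be learned. Put
\[
\rho_0=\min\{e_2,e_3,e_\star\}=\min\left\{\frac{4(s+1)}{d+4s},\ \frac{3(3s+2)}{2(d+3s)},\ \frac{2(s+1)^2}{d+2s}\right\},\qquad\rho=\min\{\tfrac12,\rho_0\}.
\]
Since $x_2$, $x_3$ and $\beta$ all exceed $1/(d+2s)$, we always have $\rho_0>2\beta$.

\begin{theorem}\label{thm:main}
Let $d\ge2$, $s>0$ and $L>1$. For every $\epsilon>0$ there is a constant $C$ such that, for all large $n$,
\[
C^{-1}n^{-\rho-\epsilon}\le\mathcal R_n\le Cn^{-\rho+\epsilon}.
\]
The lower bound holds even if $q$ is given to the estimator. It holds with $\epsilon=0$ when $\rho\in\{1/2,e_2,e_3\}$.
\end{theorem}

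\begin{theorem}\label{thm:clt}
Suppose that $\rho_0>1/2$, that is,
\[
d<\min\{4s+8,\ 6s+6,\ 4s^2+6s+4\}.
\]
Then $\mathcal R_n\asymp n^{-1/2}$, and there is an estimator such that, for every $(p,q)\in\Hc(s,L)$,
\[
\sqrt n\,\big(\widehat\Wd^2-\Wd^2(p,q)\big)\ \longrightarrow\ \mathcal N\big(0,\ 4\Var_p(u)+4\Var_q(\bar u)\big)\quad\text{in law}.
\]
\end{theorem}

This is the limit that Manole et al.\ (2024) obtain for $d<2s+4$. For Lipschitz densities the range grows from $d\le5$ to $d\le11$, and by Theorem~\ref{thm:main} no estimator has uniform risk $O(n^{-1/2})$ when $d\ge13$.

\begin{corollary}\label{cor}
\emph{(i)} For small fixed $w_0>0$, the minimax risk for estimating $\Wd$ over the pairs in $\Hc(s,L)$ with $\Wd\ge w_0$ is $n^{-\rho+o(1)}$.

\emph{(ii)} Over all of $\Hc(s,L)$, the distance $\Wd$ can be estimated with risk $n^{-\rho/2+o(1)}$. This exponent is optimal when $\rho=e_2$, in particular when $s\ge2$ and $d\ge4s+8$.

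\emph{(iii)} For $s\le1$, Theorem~\ref{thm:main} also holds on $[0,1]^d$ with the Euclidean metric.
\end{corollary}

The exponents $e_k$ with $k\ge4$ appear in the analysis, but they never decide the rate.

\begin{lemma}\label{lem:ek}
For every $k\ge2$, one has $e_k\ge\rho_0$.
\end{lemma}

\section{Derivatives of the Transport Cost}\label{sec:der}
Equation~\eqref{eq:ma} composes $q$ with the unknown map. Each new derivative of $F$ therefore consumes a derivative of $q$, which a H\"older density soon runs out of. On densities of degree at most $N$, this loss costs a factor $N$ at each order.

\begin{proposition}\label{prop:der}
Let $\alpha\in(0,1)$, $L'>1$ and $N\ge1$, and let $\theta\in\Hc(\alpha,L')$ have degree at most $N$. Then $U$ and $F$ are smooth near $\theta$ on the pairs of densities of degree at most $N$. For $k\ge2$, $\epsilon>0$ and pairs $z_1,\dots,z_k$ of mean zero and degree at most $N$,
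\begin{align}
\big\|\nabla D^{k-1}U(\theta)[z_2,\dots,z_k]\big\|_\infty&\le CN^{k-2+\epsilon}\prod_{i=2}^k\|z_i\|_{-1},\label{eq:dU}\\
\big|D^kF(\theta)[z_1,\dots,z_k]\big|=\big|\langle z_1,D^{k-1}U(\theta)[z_2,\dots,z_k]\rangle\big|&\le CN^{k-2+\epsilon}\prod_{i=1}^k\|z_i\|_{-1}.\label{eq:dF}
\end{align}
The constant depends only on $d,\alpha,L',k,\epsilon$.
\end{proposition}

A Taylor expansion of $F$ is thus accurate as long as mass moves by less than the wavelength $1/N$. The price of restricting the degree is as follows.

\begin{lemma}\label{lem:trunc}
For $\epsilon>0$, $\theta\in\Hc(s,L)$ and $N\ge C$, one has $|F(\theta)-F(S_N\theta)|\le CN^{-2-2s+\epsilon}$.
\end{lemma}

\begin{proof}
Take a non-integer $\sigma\in(0,s)$ with $\sigma>s-\epsilon$. For large $N$, both $\theta$ and $S_N\theta$ lie in a fixed class $\Hc(\sigma,L')$. By \eqref{eq:dual} and (OT2), it suffices to bound $\langle w,\theta-S_N\theta\rangle$ for $w$ bounded in $C^{2+\sigma}$. Write $\theta-S_N\theta=\sum_{i\ge1}(S_{2^iN}-S_{2^{i-1}N})\theta$. The $i$-th term is $O((2^iN)^{-s})$ uniformly, and it is orthogonal to $S_{2^{i-2}N}w$. By \eqref{eq:jackson}, its product with $w$ is $O((2^iN)^{-2-s-\sigma})$. Summing over $i$ gives the claim.
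\end{proof}

\section{Estimation}\label{sec:est}
In this section and in the proofs of its lemmas, $a\lesssim b$ means that $a\le C_\epsilon n^\epsilon b$ for every $\epsilon>0$, uniformly over $\Hc(s,L)$. We assume throughout that $n$ is large.

\subsection{Scales and Pilot Estimate}
Fix a target exponent $\gamma\in(2\beta,\rho_0)$ and put $\bar x=\gamma/(2+2s)$. Since $e_2=(2+2s)x_2$ and $e_\star=(2+2s)\beta$,
\begin{equation}\label{eq:xbar}
\frac1{d+2s}<\bar x<\min\{x_2,\beta\}.
\end{equation}
Define
\[
N_j=2^jn^{1/(d+2s)},\qquad\tau=n^{-\beta}=N_0^{-1-s},\qquad K=1+\Big\lceil\frac{\gamma}{\beta-\bar x}\Big\rceil,
\]
and let $J$ be the largest integer with $N_J\le n^{\bar x}$. Then $J=O(\log n)$, $N_J\tau\le1$ and $(N_J\tau)^{K-1}\le n^{-\gamma}$. Put $P_0=S_{N_0}$ and $P_j=S_{N_j}-S_{N_{j-1}}$ for $1\le j\le J$.

Split each sample into groups $0,1,\dots,K$. Every group other than group $1$ has $n'=\lfloor n/\log n\rfloor$ points, and group $1$ has the remaining $(1-o(1))n$ points. Let $\theta^{(i)}$ be the pair of empirical measures of group $i$, and let $\xi^{(i)}=\theta^{(i)}-\theta$. The \emph{pilot} is $\hat\theta=S_{N_0}\theta^{(0)}$.

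\begin{lemma}\label{lem:pilot}
Let $\alpha=\min\{s,1\}/2$. There are $L'=L'(d,s,L)$ and an event $\mathcal G$, depending only on group $0$ and of probability at least $1-Cn^{-2}$, on which $\hat\theta$ and $S_{N_J}\theta$ belong to $\Hc(\alpha,L')$ and
\[
\|\hat\theta-\theta\|_\infty\lesssim N_0^{-s},\qquad\|\hat\theta-S_{N_0}\theta\|_{-1}\lesssim\tau.
\]
\end{lemma}

\subsection{A Pruned Taylor Expansion}
Write $S_{N_J}\theta-\hat\theta=\sum_{j=0}^J\delta_j$, where $\delta_0=P_0\theta-\hat\theta$ and $\delta_j=P_j\theta$ for $j\ge1$. Replacing $\theta$ by $\theta^{(i)}$ in these formulas gives the observable quantities
\[
\hat\delta^{(i)}_j=\delta_j+P_j\xi^{(i)}.
\]
The signal and the noise in band $j$, measured in $\|\cdot\|_{-1}$, are governed by
\[
b_j=N_j^{-1-s},\qquad\sigma_j=n^{-1/2}N_j^{d/2-1}.
\]
The sequence $b_j$ decreases, $\sigma_j$ does not decrease, and $b_0=\sigma_0=\tau$. On $\mathcal G$ we have $\|\delta_j\|_{-1}\lesssim b_j$, by \eqref{eq:lp} and Lemma~\ref{lem:pilot}.

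A \emph{block} is a tuple $\bj\in\{0,\dots,J\}^k$ with $1\le k\le K$. Its contribution to the Taylor expansion, and the natural estimate of that contribution, are
\[
Z_\bj=D^kF(\hat\theta)[\delta_{j_1},\dots,\delta_{j_k}],\qquad\widehat Z_\bj=D^kF(\hat\theta)[\hat\delta^{(1)}_{j_1},\dots,\hat\delta^{(k)}_{j_k}].
\]
For $k\ge2$ and $N=\max_iN_{j_i}$, put
\[
B_\bj=N^{k-2}\prod_{i=1}^kb_{j_i},\qquad V_\bj=N^{k-2-d/2}\prod_{i=1}^k\sigma_{j_i}.
\]

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1} Pruned Taylor estimator
\begin{enumerate}
\item Compute the pilot $\hat\theta$. If $\hat\theta\notin\Hc(\alpha,L')$, output $0$.
\item Keep all blocks with $k=1$. For $2\le k\le K$, keep the blocks with $V_\bj\le B_\bj$.
\item Set $\displaystyle\widehat F=F(\hat\theta)+\sum_{k=1}^K\frac1{k!}\sum_{\bj\in\{0,\dots,J\}^k\text{ kept}}\widehat Z_\bj$.
\item Output $\widehat\Wd^2$, the projection of $2\widehat F$ onto $[0,d]$.
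\end{enumerate}
\end{minipage}}
\end{center}

Only one OT problem is solved. All corrections come from linear elliptic equations with a common operator, obtained by differentiating \eqref{eq:lin} below.

\subsection{Error Analysis}
\begin{lemma}\label{lem:block}
Condition on group $0$ and assume that $\mathcal G$ holds. For every block with $k\ge2$,
\[
\E\widehat Z_\bj=Z_\bj,\qquad|Z_\bj|\lesssim B_\bj,\qquad\Var(\widehat Z_\bj)^{1/2}\lesssim V_\bj+n^{-1/2}\tau.
\]
\end{lemma}

Every block is either small enough to drop or stable enough to estimate.

\begin{lemma}\label{lem:min}
For every block with $k\ge2$, one has $\min\{B_\bj,V_\bj\}\le n^{-\gamma}+n^{-1/2}\tau$.
\end{lemma}

\begin{proof}
Write $N=n^x$, so that $1/(d+2s)\le x\le\bar x$.

Suppose first that $x\le x_k$. Bounding each $\sigma_{j_i}$ by the largest one gives $V_\bj\le n^{-k/2}N^{(k-1)d/2-2}$. This bound is monotone in $N$. It equals $n^{-e_k}$ at $N=n^{x_k}$. At $N=N_0$ it equals $(N_0\tau)^{k-2}n^{-1/2}\tau/N_0$, which is at most $n^{-1/2}\tau$. Lemma~\ref{lem:ek} concludes this case.

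Suppose now that $x_k\le x\le\bar x$. We have $0<2\beta\le1$ and $b_j^{1-2\beta}\sigma_j^{2\beta}=\tau$ for every $j$. Hence
\[
\min\{B_\bj,V_\bj\}\le B_\bj^{1-2\beta}V_\bj^{2\beta}=n^{-E_k(x)},\qquad E_k(x)=k\beta-(k-2-d\beta)x.
\]
As $E_k$ is affine, it suffices to check that $E_k\ge\gamma$ at $x_k$ and at $\bar x$. The identity $k+dx_k=k(d+2s)x_k$ gives $E_k(x_k)=e_k\ge\gamma$. Next, the inequality $E_2(x)\ge(2+2s)x$ holds at $x=0$, and holds with equality at $x=x_2$, so it holds on $[0,x_2]$. By \eqref{eq:xbar},
\[
E_k(\bar x)=E_2(\bar x)+(k-2)(\beta-\bar x)\ge(2+2s)\bar x=\gamma.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bounds and of the limit law in Theorems~\ref{thm:main} and~\ref{thm:clt}]
The complement of $\mathcal G$ contributes $O(n^{-2})$ to the risk. Condition on group $0$ and assume $\mathcal G$.

By Lemma~\ref{lem:trunc}, $|F(\theta)-F(S_{N_J}\theta)|\lesssim n^{-\gamma}$. The segment from $\hat\theta$ to $S_{N_J}\theta$ lies in $\Hc(\alpha,L')$ and consists of pairs of degree at most $N_J$. Moreover $\|S_{N_J}\theta-\hat\theta\|_{-1}\lesssim\tau$. Taylor's formula and \eqref{eq:dF} give
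\[
\Big|F(S_{N_J}\theta)-F(\hat\theta)-\sum_{k=1}^K\frac1{k!}\sum_{\bj\in\{0,\dots,J\}^k}Z_\bj\Big|\lesssim N_J^{K-1}\tau^{K+1}\le n^{-\gamma}.
\]
There are $O((\log n)^K)$ blocks. By Lemmas~\ref{lem:block} and~\ref{lem:min}, each block with $k\ge2$, whether kept or dropped, contributes an error $\lesssim n^{-\gamma}+n^{-1/2}\tau$ in $L^2$. Collecting the blocks with $k=1$, we obtain
\[
\widehat F-F(\theta)=-\langle S_{N_J}U(\hat\theta),\xi^{(1)}\rangle+\mathrm{Err},\qquad(\E\,\mathrm{Err}^2)^{1/2}\lesssim n^{-\gamma}+n^{-1/2}\tau.
\]
The first term is centered, with standard deviation $O(n^{-1/2})$ by (OT2). Letting $\gamma$ approach $\rho_0$ proves the upper bound of Theorem~\ref{thm:main}.

If $\rho_0>1/2$, take $\gamma>1/2$. Then $\mathrm{Err}=o(n^{-1/2})$ in $L^2$, so the risk is $O(n^{-1/2})$. By Lemma~\ref{lem:pilot} and the continuity of $U$, we have $\|S_{N_J}U(\hat\theta)-U(\theta)\|_\infty\to0$ on $\mathcal G$. Thus
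\[
\widehat F-F(\theta)=-\langle U(\theta),\xi^{(1)}\rangle+o_P(n^{-1/2}),
\]
and the classical central limit theorem applies. If $p\ne q$, the final projection is inactive with probability tending to one. If $p=q$, the limit is zero and the projection only reduces the error.
\end{proof}

\section{Hard Instances}\label{sec:low}
All instances are radial perturbations of the uniform density inside small disjoint balls. For these, the OT problem splits exactly into one-dimensional problems.

\subsection{Radial Cells}
Let $M(r)$ be the volume of the Euclidean ball of radius $r$, and let $m=M'$. Fix a nonzero smooth function $G\ge0$ with compact support in $(1/2,1)$. For small $h$, choose $I\asymp h^{-d}$ disjoint closed balls of radius $h$ in $(0,1/2)^d$, with centers $y_1,\dots,y_I$. For a small constant $c>0$, put
\[
\eta=ch^s,\qquad H(r)=A\eta\,G(r)\sin(r/\eta),\qquad\text{where either }A=0\text{ or }A=c(h\eta)^s.
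\]
Given $a\in[-1,1]^I$, define $q=p_a=1$ outside the balls. In ball $i$, with $r=|x-y_i|/h$, define
\[
q(x)=1+\frac{H'(r)}{m(r)},\qquad p_a(x)=q(x)+a_i\eta\frac{G'(r)}{m(r)}.
\]
Both densities give each ball a mass equal to its volume. The $j$-th derivatives of the two perturbations are $O(A(h\eta)^{-j})$ and $O(\eta h^{-j})$. Their $C^s$ norms are therefore $O(c)$, and $(p_a,q)\in\Hc(s,L)$ when $c$ is small. Note that $q$ does not depend on $a$.

In ball $i$, the radial distribution functions of $p_a$ and $q$ are $h^d(M+H+a_i\eta G)$ and $h^d(M+H)$. The increasing radial rearrangement between them is smooth, and is the identity near the center and near the boundary. Extended by the identity outside the balls, these maps form a map $\Id+\nabla u$ with $u$ periodic and with positive definite Jacobian. By (OT1) this map is optimal, so
\begin{equation}\label{eq:split}
\Wd^2(p_a,q)=h^{d+2}\sum_{i=1}^I\Phi(a_i),\qquad\Phi(t)=\int_0^{M(1)}\big[(M+H+t\eta G)^{-1}-(M+H)^{-1}\big]^2dy,
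\end{equation}
where the exponent $-1$ denotes the inverse function.

\begin{lemma}\label{lem:cell}
As $h\to0$, uniformly for $|t|\le1$,
\[
\Phi(t)=\Phi_0(t\eta)+A^2\eta^2\big(\Gamma(t)+o(1)\big),\qquad\Gamma(t)=\int_{1/2}^1\Big(1-\cos\frac{tG}{m}\Big)\frac{G^2}{m}\,dr.
\]
The function $\Phi_0$ does not depend on $h$ and is smooth near $0$. It satisfies $\Phi_0(0)=\Phi_0'(0)=0$, $\Phi_0''(0)>0$ and $\Phi_0'''(0)\ne0$.
\end{lemma}

\subsection{Matching Moments}
Let $\pi_0,\pi_1$ be probability measures on $[-1,1]$. For $\iota\in\{0,1\}$, draw $a_1,\dots,a_I$ independently from $\pi_\iota$, and let $\mathbb P_\iota$ be the resulting law of the samples.

\begin{lemma}\label{lem:test}
Let $k\ge2$ and $h=n^{-x_k}$. Suppose that $\pi_0$ and $\pi_1$ have the same moments of order less than $k$, and that $\pi_0(\{0\})\ge1/2$. If $c$ is small enough, then $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le1/2$.
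\end{lemma}

By \eqref{eq:split}, the means of $\Wd^2$ under the two priors differ by
\[
g\asymp h^2\Big|\int\Phi\,d(\pi_1-\pi_0)\Big|.
\]
Since $\Phi=O(\eta^2)$, both standard deviations are $O(h^{2+d/2}\eta^2)$. Suppose that
\begin{equation}\label{eq:conc}
h^{2+d/2}\eta^2=o(g).
\end{equation}
Given an estimator, consider the test that picks the prior whose mean is closer to $\widehat\Wd^2$. By Lemma~\ref{lem:test}, this test fails with probability at least $1/4$ under one of the priors. By Chebyshev's inequality, $\Wd^2$ is within $g/4$ of its mean with probability $1-o(1)$. The estimator thus errs by at least $g/4$ with probability at least $1/4-o(1)$. Hence $\mathcal R_n\ge g/20$ for large $n$.

\subsection{The Four Lower Bounds}
We now complete the proofs of Theorems~\ref{thm:main} and~\ref{thm:clt}. Each of the exponents $e_3$ and $e_\star$ needs to be treated only when it is less than $1/2$.

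\paragraph{The parametric bound.}
Take $A=0$, a fixed small $h$, and all $a_i$ equal to the same value $t$. Then $\Phi'(1/2)>0$ by Lemma~\ref{lem:cell}. The values $t=1/2$ and $t=1/2+c'n^{-1/2}$ give costs that differ by order $n^{-1/2}$. The two densities are at $\chi^2$ divergence $O(c'^2/n)$. For small $c'$, Le Cam's two-point argument gives $\mathcal R_n\ge n^{-1/2}/C$.

\paragraph{The quadratic bound.}
Take $A=0$, $k=2$, $\pi_0=\delta_0$ and $\pi_1=\frac12(\delta_{-1}+\delta_1)$, where $\delta_t$ now denotes a Dirac mass. Then $g\asymp h^2\eta^2\asymp n^{-e_2}$, and \eqref{eq:conc} holds.

\paragraph{The cubic bound.}
Take $A=0$, $k=3$ and $\pi_0=\frac12\delta_0+\frac16\delta_1+\frac13\delta_{-1/2}$. Let $\pi_1$ be the mirror image of $\pi_0$. The first two moments agree, and the third moments are $\pm1/8$. Since $\Phi_0'''(0)\ne0$, we get $g\asymp h^2\eta^3\asymp n^{-e_3}$. Condition \eqref{eq:conc} reads $d>2s$, which follows from $e_3<1/2$.

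\paragraph{The alignment bound.}
Take $A=c(h\eta)^s$ and any integer $k>4+2s$. The two densities now share a known oscillation of wavelength about $h\eta$, and the unknown $a_i$ displace mass by about one wavelength.

The function $\Gamma$ is entire, nonconstant and bounded on $\R$. Its restriction to $[-1,1]$ is therefore not a polynomial. By the Hahn--Banach theorem, some signed measure on $[-1,1]$ annihilates all polynomials of degree less than $k$, but not $\Gamma$. Its positive and negative parts have equal mass. Normalize them, and average each with $\delta_0$, to obtain $\pi_0$ and $\pi_1$. These do not depend on $n$.

By Taylor's formula, $\int\Phi_0(t\eta)\,d(\pi_1-\pi_0)(t)=O(\eta^k)$. This is $o(A^2\eta^2)$ because $k>4+2s$. Lemma~\ref{lem:cell} then gives
\[
g\asymp h^2\eta^2A^2\asymp h^{2(s+1)^2}=n^{-2(s+1)^2x_k}.
\]
Condition \eqref{eq:conc} reads $d>4s(s+1)$, which follows from $e_\star<1/2$. Finally $2(s+1)^2x_k\to e_\star$ as $k\to\infty$. Hence $\mathcal R_n\ge n^{-e_\star-\epsilon}/C$ for every $\epsilon>0$. \hfill$\square$

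\section{Conclusion}
We have determined the minimax exponent of the quadratic transport cost over positive H\"older densities on the torus. The cost is easier to estimate than plug-in bounds suggest. For rough densities in high dimension, it is harder than its linearization suggests. Outside the parametric range, our upper bound does not identify subpolynomial factors, and the estimator uses the values of $s$ and $L$. Two further questions remain: the exponent on domains with curved boundary, and the exponent for the unsquared distance without separation, beyond Corollary~\ref{cor}(ii).

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Bickel, P.~J. and Ritov, Y. Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A}, 50, 1988.
\item Birg\'e, L. and Massart, P. Estimation of integral functionals of a density. \emph{Ann. Statist.}, 23, 1995.
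\item Caffarelli, L.~A. The regularity of mappings with a convex potential. \emph{J. Amer. Math. Soc.}, 5, 1992.
\item Cai, T.~T. and Low, M.~G. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.}, 39, 2011.
\item Chizat, L., Roussillon, P., L\'eger, F., Vialard, F.-X. and Peyr\'e, G. Faster Wasserstein distance estimation with the Sinkhorn divergence. \emph{NeurIPS}, 2020.
\item Cordero-Erausquin, D. Sur le transport de mesures p\'eriodiques. \emph{C. R. Acad. Sci. Paris}, 329, 1999.
\item Deb, N., Ghosal, P. and Sen, B. Rates of estimation of optimal transport maps using plug-in estimators via barycentric projections. \emph{NeurIPS}, 2021.
\item Dudley, R.~M. The speed of mean Glivenko--Cantelli convergence. \emph{Ann. Math. Statist.}, 40, 1969.
\item Gilbarg, D. and Trudinger, N.~S. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.
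\item H\"utter, J.-C. and Rigollet, P. Minimax estimation of smooth optimal transport maps. \emph{Ann. Statist.}, 49, 2021.
\item Kato, K. and Wang, B. Minimax rates for estimating optimal transport distances with vanishing separation. arXiv:2611.37713, 2026.
\item Kerkyacharian, G. and Picard, D. Estimating nonquadratic functionals of a density using Haar wavelets. \emph{Ann. Statist.}, 24, 1996.
\item Lepski, O., Nemirovski, A. and Spokoiny, V. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113, 1999.
\item Liang, T. On the minimax optimality of estimating the Wasserstein metric. arXiv preprint, 2019.
\item Loeper, G. On the regularity of the polar factorization for time dependent maps. \emph{Calc. Var. Partial Differential Equations}, 22, 2005.
\item Manole, T., Balakrishnan, S., Niles-Weed, J. and Wasserman, L. Plugin estimation of smooth optimal transport maps. \emph{Ann. Statist.}, 52, 2024.
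\item Manole, T. and Niles-Weed, J. Sharp convergence rates for empirical optimal transport with smooth costs. \emph{Ann. Appl. Probab.}, 34, 2024.
\item Niles-Weed, J. and Berthet, Q. Minimax estimation of smooth densities in Wasserstein distance. \emph{Ann. Statist.}, 50, 2022.
\item Niles-Weed, J. and Rigollet, P. Estimation of Wasserstein distances in the spiked transport model. \emph{Bernoulli}, 28, 2022.
\item Paty, F.-P. and Cuturi, M. Subspace robust Wasserstein distances. \emph{ICML}, 2019.
\item Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. Higher order influence functions and minimax estimation of nonlinear functionals. In \emph{Probability and Statistics: Essays in Honor of David A. Freedman}, IMS, 2008.
\end{list}}

\appendix
\section{Proofs}

\paragraph{Proof of Corollary~\ref{cor}.}
(i) The upper bound follows from $|\widehat\Wd-\Wd|\le|\widehat\Wd^2-\Wd^2|/w_0$. For the lower bound, add to each $p_a$ in \S\ref{sec:low} a fixed small radial perturbation in a fixed ball inside $(1/2,1)^d$. This adds a positive constant to \eqref{eq:split} and changes nothing else. We conclude with $|\widehat\Wd^2-\Wd^2|\le2\sqrt d\,|\widehat\Wd-\Wd|$, valid once $\widehat\Wd$ is projected onto $[0,\sqrt d]$.

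(ii) The upper bound follows from $|\widehat\Wd-\Wd|\le|\widehat\Wd^2-\Wd^2|^{1/2}$. In the quadratic instance, $\Wd=0$ under $\pi_0$ and $\Wd\asymp n^{-e_2/2}$ under $\pi_1$, so Lemma~\ref{lem:test} gives the lower bound. If $s\ge2$, then $\beta\ge x_2$ and
\[
\frac{e_3}{e_2}=\frac{2+3s}{2+2s}\cdot\frac{x_3}{x_2}\ge\frac43\cdot\frac34=1.
\]
Hence $\rho_0=e_2$, and $e_2\le1/2$ when $d\ge4s+8$.

(iii) Rescale the cube to $[0,1/2]^d$, and multiply the coordinates of each sample point by independent random signs. For $s\le1$, the resulting pair of densities on $\Td$ lies in some class $\Hc(s,L')$. This operation preserves $\Wd$. Indeed, a coupling on the cube lifts by using the same signs for both points, and the folding map from $\Td$ onto the cube is $1$-Lipschitz. This proves the upper bound. The maps of \S\ref{sec:low} preserve $[0,1]^d$ and are gradients of convex functions, so \eqref{eq:split} and the lower bounds also hold for the Euclidean cost. \hfill$\square$

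\paragraph{Proof of Lemma~\ref{lem:ek}.}
Let $k\ge4$. Since $1/x_k=d(1-1/k)+2s$,
\[
\frac{x_3}{x_k}\le\frac32\Big(1-\frac1k\Big)=1+\frac{k-3}{2k},\qquad\text{whereas}\qquad\frac{2+ks}{2+3s}=1+\frac{(k-3)s}{2+3s}.
\]
If $s\ge2/5$, then $s/(2+3s)\ge1/8\ge1/(2k)$, so $e_k\ge e_3$.

Now let $s<2/5$. For $k\ge5$ we have $2+ks\ge2(s+1)^2$ and $x_k\ge1/(d+2s)$, so $e_k\ge e_\star$. For $k=4$ we have
\[
(d+2s)x_4=\frac{d+2s}{3d/4+2s}\ge\frac{2.8}{2.3}>\frac{3.92}{3.6}\ge\frac{2(s+1)^2}{2+4s},
\]
so $e_4\ge e_\star$. \hfill$\square$

\paragraph{Proof of Proposition~\ref{prop:der}.}
Write $f\in\Sc(\lambda)$ if $\|\nabla^jf\|_\infty\le C_{j,\epsilon}\lambda N^{j+\epsilon}$ for all $j\ge0$ and $\epsilon>0$, with constants depending only on $d,\alpha,L',k,j,\epsilon$. A product of elements of $\Sc(\lambda)$ and $\Sc(\lambda')$ is in $\Sc(\lambda\lambda')$. A derivative of an element of $\Sc(\lambda)$ is in $\Sc(N\lambda)$. By symmetry, we only treat the component $u$ of $U$.

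\emph{Step 1: the base map.} Let $\varphi=|x|^2/2+u$ and fix a point $x_0$. On the unit ball, put
\[
\tilde\varphi(y)=N^2\big[\varphi(x_0+y/N)-\varphi(x_0)-T(x_0)\cdot y/N\big].
\]
By (OT2), $\tilde\varphi$ is uniformly convex and bounded in $C^{2+\alpha}$, uniformly in $N$ and $x_0$. It solves
\[
\det\nabla^2\tilde\varphi(y)=f(y,\nabla\tilde\varphi(y)),\qquad f(y,w)=\frac{p(x_0+y/N)}{q(T(x_0)+w/N)}.
\]
By Bernstein's inequality, each derivative of $f$ is bounded independently of $N$. Difference quotients and interior Schauder estimates (Gilbarg and Trudinger, 2001, Chapters 6 and 17) then bound each derivative of $\tilde\varphi$ at $0$. Hence $\|\nabla^{j+1}T\|_\infty\le C_jN^j$ for all $j\ge0$.

It follows that composition with $T$ preserves $\Sc(\lambda)$. It also follows that the matrix $\mathsf A=q(T)\cof\nabla T$ satisfies $\|\nabla^j\mathsf A\|_\infty\le C_jN^j$. By (OT2), $\mathsf A$ is uniformly elliptic and bounded in $C^\alpha$.

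\emph{Step 2: the linear equation.} We claim that, for smooth periodic $v$ and $\mathbf h$,
\begin{equation}\label{eq:ell}
\dv(\mathsf A\nabla v)=\dv\mathbf h\ \text{ and }\ \mathbf h\in\Sc(\lambda)\quad\Longrightarrow\quad\nabla v\in\Sc(\lambda).
\end{equation}
We may assume that $v$ has mean zero. The energy estimate bounds $\|v\|_{H^1}$ by $C\|\mathbf h\|_\infty$. For $0<\epsilon\le\alpha$, local boundedness and the Schauder estimate in divergence form (Gilbarg and Trudinger, 2001, Theorems 8.17 and 8.32) give
\[
\|\nabla v\|_\infty\le C_\epsilon\|\mathbf h\|_{C^\epsilon}\le C_\epsilon'\lambda N^{2\epsilon}.
\]
For the higher derivatives, consider $N[v(x_0+y/N)-v(x_0)]$ on the unit ball. It is $O(\lambda N^{2\epsilon})$. It solves the same equation with $\mathsf A(x_0+y/N)$ and $\mathbf h(x_0+y/N)$, whose derivatives of each order are $O(1)$ and $O(\lambda N^\epsilon)$. Interior Schauder estimates prove \eqref{eq:ell}.

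\emph{Step 3: differentiating the map.} By multilinearity we may assume $\|z_i\|_{-1}=1/N$. Then $z_i=(\dv\mathbf f_i,\dv\mathbf g_i)$, where $(\mathbf f_i,\mathbf g_i)=\nabla\Delta^{-1}z_i\in\Sc(1/N)$ by Bernstein's inequality. Put $(p_t,q_t)=\theta+\sum_it_iz_i$.

Fix an integer $\ell\ge0$, and consider the map
\[
(w,t)\mapsto q_t(\Id+\nabla w)\det(I+\nabla^2w)-p_t.
\]
Near $(u,0)$, it is smooth from mean-zero functions of class $C^{\ell+2+\alpha}$ to mean-zero functions of class $C^{\ell+\alpha}$, because $q_t$ is a trigonometric polynomial. The cofactor matrix of a Jacobian is divergence free. The derivative in $w$ at $(u,0)$ is therefore $v\mapsto\dv(\mathsf A\nabla v)$, which is an isomorphism. The implicit function theorem gives a smooth family of solutions $u_t$. For small $t$ the function $|x|^2/2+u_t$ is convex, so $u_t$ is the potential of (OT1). This proves the smoothness assertion.

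Let $T_t=\Id+\nabla u_t$ and $\mathsf A_t=q_t(T_t)\cof\nabla T_t$. For any vector field $\mathbf g$, we have
\[
(\dv\mathbf g)(T_t)\det\nabla T_t=\dv\big((\cof\nabla T_t)\,\mathbf g(T_t)\big).
\]
Differentiating \eqref{eq:ma} in $t_i$ thus gives
\begin{equation}\label{eq:lin}
\dv\big(\mathsf A_t\nabla\partial_{t_i}u_t\big)=\dv\big(\mathbf f_i-(\cof\nabla T_t)\,\mathbf g_i(T_t)\big).
\end{equation}

We show by induction that, at $t=0$, $\partial_t^\kappa\nabla u_t\in\Sc(1/N)$ for every multi-index with $1\le|\kappa|<k$. For $|\kappa|=1$ this follows from \eqref{eq:lin} and \eqref{eq:ell}. Suppose that it holds up to order $\nu$, and let $|\kappa|\le\nu$. Then $\partial_t^\kappa\nabla T_t\in\Sc(1)$. Also $\partial_t^\kappa(f\circ T_t)\in\Sc(\lambda)$ whenever $f\in\Sc(\lambda)$. Indeed, in the chain rule each derivative falling on $f$ costs a factor $N$, and is paired with a $t$-derivative of $T_t$, which lies in $\Sc(1/N)$. Since $q$ and $\dv\mathbf g_i$ lie in $\Sc(1)$, we get
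\[
\partial_t^\kappa\mathsf A_t\in\Sc(1),\qquad\partial_t^\kappa\big((\cof\nabla T_t)\,\mathbf g_i(T_t)\big)\in\Sc(1/N).
\]
Now apply $\partial_t^\kappa$ with $|\kappa|=\nu$ to \eqref{eq:lin}, and move to the right all terms in which $\mathsf A_t$ is differentiated. We obtain $\dv(\mathsf A\nabla\partial_t^\kappa\partial_{t_i}u_t)=\dv\mathbf h$ with $\mathbf h\in\Sc(1/N)$. By \eqref{eq:ell}, this completes the induction.

Taking $\partial_t^\kappa=\partial_{t_2}\cdots\partial_{t_k}$ and undoing the normalization gives \eqref{eq:dU}. The identity in \eqref{eq:dF} follows by differentiating $DF=-\langle U,\cdot\rangle$. The bound in \eqref{eq:dF} follows from $z_1=\dv\nabla\Delta^{-1}z_1$ and an integration by parts. \hfill$\square$

\paragraph{Proof of Lemma~\ref{lem:pilot}.}
We have $\hat\theta-S_{N_0}\theta=S_{N_0}\xi^{(0)}$. The convolution kernel of $S_{N_0}$ has supremum and squared $L^2$ norm $O(N_0^d)$. The kernel of $\nabla\Delta^{-1}S_{N_0}$ has supremum $O(N_0^{d-1})$ and squared $L^2$ norm $O(N_0^{d-2}\log n)$. Recall that $p,q\le L$ and $N_0^d/n=N_0^{-2s}$.

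The supremum norm of a function of degree at most $N$ is at most twice its maximum modulus on a suitable grid of $O(N^d)$ points. Bernstein's tail bound and a union bound over this grid give, with probability at least $1-Cn^{-2}$,
\[
\|S_{N_0}\xi^{(0)}\|_\infty\lesssim N_0^{-s},\qquad\|S_{N_0}\xi^{(0)}\|_{-1}\lesssim N_0^{-1-s}.
\]
Let $\mathcal G$ be this event. On it, $\|S_{N_0}\xi^{(0)}\|_{C^\alpha}\lesssim N_0^{\alpha-s}$, which tends to zero. The remaining claims follow from \eqref{eq:jackson} and the boundedness of $S_N$ on $C^\alpha$. \hfill$\square$

\paragraph{Proof of Lemma~\ref{lem:block}.}
The first claim holds because the groups are independent. The second is \eqref{eq:dF}. For the third, order the slots so that $j_1\ge\dots\ge j_k$. We only use that distinct slots carry independent groups of at least $n'$ points.

By multilinearity, $\widehat Z_\bj-Z_\bj=\sum_{\mathcal I}Y_{\mathcal I}$, where $\mathcal I$ ranges over the nonempty subsets of $\{1,\dots,k\}$. Here $Y_{\mathcal I}$ is the value of $D^kF(\hat\theta)$ with $P_{j_i}\xi^{(i)}$ in the slots $i\in\mathcal I$, and with $\delta_{j_i}$ in the others. Fix $\mathcal I$.

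\emph{Gaussian comparison.} Project the $\xi^{(i)}$ onto the Euclidean space of mean-zero pairs of degree at most $N_J$. They are centered and independent, with covariance at most $(L/n')\Id$. The square of $Y_{\mathcal I}$ is a nonnegative quadratic form in each of them separately. Hence $\E Y_{\mathcal I}^2$ does not decrease if we replace them, one at a time, by independent Gaussian vectors $\zeta^{(i)}$ of covariance $(L/n')\Id$.

At each point, $\nabla\Delta^{-1}P_j\zeta^{(i)}$ is Gaussian with variance at most
\[
\frac C{n'}\sum_{0<|\xi|\le N_j}|\xi|^{-2}\lesssim\sigma_j^2.
\]
Taking a maximum over a grid, as in the previous proof, gives $\E\|P_j\zeta^{(i)}\|_{-1}^2\lesssim\sigma_j^2$.

\emph{Integrating one slot.} Let $l=\min\mathcal I$. By symmetry of $D^kF$, the Gaussian version of $Y_{\mathcal I}$ equals $-\langle\zeta^{(l)},P_{j_l}w\rangle$, where $w$ is $D^{k-1}U(\hat\theta)$ applied to the other slots. Given these slots, its second moment is $(L/n')\|P_{j_l}w\|_2^2$. Since $w$ has mean zero,
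\[
\|P_0w\|_2\le C\|\nabla w\|_\infty,\qquad\|P_jw\|_2\le CN_j^{-1}\|\nabla w\|_\infty\quad(j\ge1).
\]
By \eqref{eq:dU}, independence and $b_j\le\sigma_j$,
\[
\big(\E\|\nabla w\|_\infty^2\big)^{1/2}\lesssim N^{k-2}\prod_{i<l}b_{j_i}\prod_{i>l}\sigma_{j_i}.
\]

If $j_l=0$, every factor in these two products is at most $\tau$. Then $(\E Y_{\mathcal I}^2)^{1/2}\lesssim n^{-1/2}(N\tau)^{k-2}\tau\le n^{-1/2}\tau$.

If $j_l\ge1$, we get
\[
(\E Y_{\mathcal I}^2)^{1/2}\lesssim n^{-1/2}N_{j_l}^{-1}N^{k-2}\prod_{i<l}b_{j_i}\prod_{i>l}\sigma_{j_i}.
\]
For $l=1$ the right side is $n^{-1/2}N^{k-3}\prod_{i\ge2}\sigma_{j_i}=V_\bj$. For $l>1$ it is at most $V_\bj$, because $b_j\le\sigma_j$ and
\[
N_{j_l}^{-1}b_{j_1}=N^{-1}N^{-s}N_{j_l}^{-1}\le N^{-1}b_{j_l}\le N^{-1}\sigma_{j_l}.
\]
Summing over the at most $2^K$ sets $\mathcal I$ finishes the proof. \hfill$\square$

\paragraph{Proof of Lemma~\ref{lem:cell}.}
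Let $Q$ be a smooth increasing bijection from $[0,1]$ onto $[0,M(1)]$, and let $\Psi'=\psi$ be continuous. Substituting $y=Q(r)$ and integrating by parts gives
\begin{equation}\label{eq:parts}
\int_0^{M(1)}\psi(y)Q^{-1}(y)\,dy=\Psi(M(1))-\int_0^1\Psi(Q(r))\,dr.
\end{equation}
All the distribution functions below coincide with $M$ outside a fixed compact subset of $(1/2,1)$, on which $m$ is bounded from below.

\emph{The smooth part.} Let $R_0=M^{-1}$, let $\Theta$ be a primitive of $R_0$, and for small $b$ put
\[
\Phi_0(b)=\int\big[(M+bG)^{-1}-R_0\big]^2dy.
\]
The integral of $[(M+bG)^{-1}]^2$ equals $\int r^2(m+bG')\,dr$, which is affine in $b$. By \eqref{eq:parts}, $\Phi_0(b)$ is thus an affine function of $b$ plus $2\int\Theta(M+bG)\,dr$. So $\Phi_0$ is smooth, and
\[
\Phi_0^{(j)}(0)=2\int R_0^{(j-1)}(M)\,G^j\,dr\qquad(j\ge2).
\]
Since $R_0(y)$ is a positive multiple of $y^{1/d}$ and $d\ge2$, we have $\Phi_0''(0)>0$ and $\Phi_0'''(0)<0$. Also $\Phi_0\ge0=\Phi_0(0)$, so $\Phi_0'(0)=0$. This settles the case $A=0$.

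Now let $A=c(h\eta)^s$, which is a constant times $\eta^{s+1}$. Put $M_t=M+t\eta G$, $R_t=M_t^{-1}$ and $\omega_t=(M_t+H)^{-1}-R_t$. Then
\[
\Phi(t)=\Phi_0(t\eta)+2\int(R_t-R_0)(\omega_t-\omega_0)\,dy+\int(\omega_t-\omega_0)^2dy.
\]

\emph{The cross term.} The function $\psi=R_t-R_0$ is $O(\eta)$, together with each of its derivatives. For $t'\in\{0,t\}$, identity \eqref{eq:parts} gives
\[
\int\psi\,\omega_{t'}\,dy=-\int\big[\Psi(M_{t'}+H)-\Psi(M_{t'})\big]dr=-A\eta\int\psi(M_{t'})\,G\sin(r/\eta)\,dr+O(A^2\eta^3).
\]
By repeated integration by parts, the last integral is $O(\eta^j)$ for every $j$. The cross term is therefore $o(A^2\eta^2)$.

\emph{The last term.} We have $H=O(A\eta)$, $H'=O(A)$ and
\[
M_t(R_t+\omega_t)-M_t(R_t)=-H(R_t+\omega_t).
\]
Hence $\omega_t=O(A\eta)$. Writing $r=R_0(y)$, we also have $R_t(y)=r-t\eta G(r)/m(r)+O(\eta^2)$. Inserting both estimates in the last display gives
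\[
\omega_t(y)=-A\eta\,\frac{G(r)}{m(r)}\sin\Big(\frac r\eta-\frac{tG(r)}{m(r)}\Big)+O\big(A\eta(A+\eta)\big).
\]
We now use $dy=m\,dr$ and the identity $(\sin(v-w)-\sin v)^2=(1-\cos w)(1+\cos(2v-w))$, with $v=r/\eta$ and $w=tG/m$. The term containing $\cos(2v-w)$ integrates to $O(\eta)$. Therefore $\int(\omega_t-\omega_0)^2dy=A^2\eta^2(\Gamma(t)+o(1))$. \hfill$\square$

\paragraph{Proof of Lemma~\ref{lem:test}.}
The sample from $q$ has the same law under both priors. So do the points from $p_a$ that fall outside the balls, and so does the assignment of points to balls. Condition on all of these, and let $n_i$ be the number of points from $p_a$ in ball $i$. The balls are then independent.

Let $\bar q$ be the normalized restriction of $q$ to ball $i$. Given $a_i$, the points $X_1,\dots,X_{n_i}$ in this ball have density $\bar q\,(1+a_i\phi)$, where $\phi=\eta G'/(m+H')$. Note that $\int\phi\,\bar q=0$ and $|\phi|\le C\eta$. With respect to $\bar q^{\otimes n_i}$, their likelihood under prior $\iota$ is
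\[
\Lambda_\iota=\sum_{D\subset\{1,\dots,n_i\}}\Big(\int t^{|D|}\,d\pi_\iota(t)\Big)\prod_{l\in D}\phi(X_l).
\]
The products are orthogonal, and $\Lambda_0\ge\pi_0(\{0\})\ge1/2$. The Kullback--Leibler divergence in this ball is thus at most
\[
\E_{\bar q}\frac{(\Lambda_1-\Lambda_0)^2}{\Lambda_0}\le8\sum_{j\ge k}\binom{n_i}{j}(C\eta)^{2j}.
\]
Since $n_i$ is binomial, $\E\binom{n_i}j\le(Cnh^d)^j/j!$. The choice $h=n^{-x_k}$ gives $nh^d\eta^2=c^2h^{d/k}$. Summing over the balls,
\[
\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le Ch^{-d}\sum_{j\ge k}\frac{(Cc^2h^{d/k})^j}{j!}\le C'c^{2k}.
\]
For small $c$, Pinsker's inequality gives the result. \hfill$\square$

\end{document}
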